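Claude

*Autonomous unpublished manuscript*

Running Head: IDENTIFICATION IN REAL TIME

# Identifying every computable language distribution in real time: Convergence, sample size, and dependent sentences

**Abstract**

Hsu, Chater and Vitányi proposed that one algorithm can exactly identify any computable distribution over sentences from independent samples. This is now known to be impossible, and the existing repairs restrict the distributions, weaken the goal, or give the learner an incomputable oracle. We show that the full conclusion holds if the learner has a clock and no sentence arrives before the speaker has had time to compute it. Arbitrary delays are allowed. If the speaker's program has $k$ bits then, with high probability, the learner revises its guess only $O(k)$ times, and its error after $n$ sentences is $O(\sqrt{k/n})$ for all $n$ at once. Both orders are optimal. The same bounds hold without a clock for classes strictly wider than those in the corrected theorem of Vitányi and Chater. Finally, we consider dependent sentences. Identification extends to all computable stationary sources that mix at a given computable rate, however slow, but it does not extend to all computable stationary ergodic sources.

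**Introduction**

A listener who hears a sentence learns that the speaker can produce it. The listener also learns that the speaker has already finished producing it. Probabilistic analyses of language acquisition normally keep the first piece of information and discard the second. This paper shows that the second is enough to make every computable distribution learnable.

Gold (1967) asked when a learner can settle on a correct description of a language from examples. Hsu, Chater and Vitányi (2011) offered a very general answer for random examples, the Computable Probability Identification Theorem. As presented, it says that a single algorithm almost surely converges to any computable probability mass function with finite mean, given an independent and identically distributed (i.i.d.) sample. They left two questions open: how many sentences are needed, and whether independence can be weakened, perhaps to stationarity and ergodicity.

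The theorem does not hold in this generality. No algorithm identifies even all computable coins, or does so with any fixed positive probability (Bienvenu, Monin & Shen, 2014; Bienvenu, Figueira, Monin & Shen, 2018). Vitányi and Chater (2017) therefore restricted it to computably enumerable (c.e.) and co-c.e. sets of programs, extending Angluin (1988), and gave no bound on the data required. For the whole class, an oracle suffices exactly when it computes a function that dominates every computable function (Barmpalias & Stephan, 2017; Barmpalias, Fang & Stephan, 2018). The positive results for the whole class that use no oracle give up convergence (Bienvenu et al., 2018; Barmpalias & Stephan, 2017).

We proceed in three steps. First, we recover exact identification of the whole class by a computable learner that sees when sentences arrive. Second, we bound the number of sentences and revisions that this learner needs, and carry the bounds over to the original setting, which has no clock. Third, we examine how far independence can be relaxed. Formal statements and proofs are in the Appendix.

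## The identification theorem revisited: Learning in real time

We model the speaker as an unknown program that tosses coins and, with probability one, produces a sentence. The distributions of such programs are exactly the computable ones. With the $n$th sentence the learner receives a number $T_n$, which we think of as the time elapsed. We assume that none of the first $n$ sentences took more than $T_n$ steps to produce.[1] Otherwise the times may be chosen by an adversary who knows the learner and the whole corpus.

Our main result is the *Real-Time Identification Theorem* (Theorem 1). Informally, one algorithm, listening to any such speaker, almost surely settles on a single program that generates sentences with exactly the speaker's probabilities. No moment condition is imposed on the sentences or on the running time. Every nonempty c.e. language is the set of outputs of some speaker, so the languages learned in this way include all those that any generative grammar can define.

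The role of the clock is as follows. A learner who simulates a candidate program sees its probabilities accumulate from below. A candidate that gives some sentence too much probability is eventually exposed. One that gives too little may be wrong, or may just be slow, and the original argument cannot tell these cases apart. But if $n$ independent runs of the true program have each finished within $T_n$ steps, then very probably most of its other runs would have done so too. Candidates that still lack much of their probability at that point can be discarded.

Using time bounds to discard programs is an old idea in the deterministic theory. It underlies Gold's (1967) result on primitive recursive texts and the work of Blum and Blum (1975). The closest precedent is Papazov and Flammarion (2025), who identify computable functions when each value comes with a bound on its computation time. Other annotations of examples are studied by Charikar, Kleinberg and Pabbaraju (2026). For a function, the observed time bounds the very computation that the learner wants to check. A probability depends on all the runs that did not take place, and the clock gives only statistical evidence about these. We will see that for general ergodic sources this evidence is insufficient.

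The theorem goes beyond the earlier results on distributions in three ways. (1) It covers every computable distribution, whereas no c.e. or co-c.e. set does. (2) The learner is computable and converges to one program. By contrast, the estimator of Barron and Cover (1991) is incomputable when applied to this class. (3) It comes with explicit bounds, to which we now turn. The clock is an additional assumption, and the impossibility result shows that some addition is necessary.

## Quantifying the cost of identification

*Sentences and revisions*

Suppose the speaker's program has $k$ bits, fix a small failure probability $\delta$, and put $K=k+\log(1/\delta)$. With probability at least $1-\delta$, all of the following hold, whatever the delays.

1. The learner changes its guess $O(K)$ times in total.
2. For every $n$, its guess after $n$ sentences is within $O(\sqrt{K/n})$ of the truth in total variation.
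3. Its guess is exactly right from $O(K/\Delta^2)$ sentences onward. Here $\Delta$ is the distance from the truth to the nearest different distribution generated by a program of $O(K)$ bits.

None of these bounds involves the speaker's running time or the size of the vocabulary. The first two have optimal order in $k$ and $n$. Some quantity such as $\Delta$ is unavoidable in the third, because no computable function of $k$ bounds the number of sentences needed for exact identification (Theorem 2).

The algorithm compares candidates in pairs, as in density estimation (Yatracos, 1985; Devroye & Lugosi, 2001). It keeps a committee of candidates and assigns each sentence the median of their probabilities. It replaces the committee only when a quarter of the members have been discarded. This last device, and our lower bound on revisions, adapt the halving arguments developed for enumerated classes of functions (Bārzdiņš & Freivalds, 1972; Freivalds, Bārzdiņš & Podnieks, 1991). The median is useful because it can be approximated from below, and stays accurate, even when some members never halt.

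*Learning without a clock*

Suppose that the target belongs to a uniformly computable list of distributions, some of which may have total probability below one. Then the learner can manufacture a suitable clock from the sentences themselves. All three bounds follow in the original setting, with $k$ the logarithm of the target's position in the list (Corollary 1). Such lists cover every class in the i.i.d. theorem of Vitányi and Chater (2017), and strictly more. A learner that works through the list in order may revise about $2^k$ times, so the saving in revisions is exponential.

*An example*

Consider a learner who overgeneralizes, allowing *going to* to contract before a place name. The probability that a guess gives to all ungrammatical sentences together is at most its distance from the truth. The rate of overgeneralization, summed over all constructions, is therefore $O(\sqrt{K/n})$ throughout learning. After finitely many sentences it is exactly zero.

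## Testing the limits: Dependent sentences

Now let the speaker keep an arbitrary hidden memory between sentences. The learner hears only one run of the program, so the clock no longer shows that most runs are fast. It does suggest that some runs are fast, since the observed run is unlikely to be among the very fastest. This is enough if runs with misleading frequencies are rarer still. The learner simulates only the fastest runs of a candidate and takes the median of their frequencies.

In this way one algorithm identifies all sources whose frequencies settle at a given computable rate (Theorem 3). In particular, it identifies the entire law of every computable stationary source whose dependencies decay at a given computable rate (Corollary 2). The rate may be as slow as we like. For example, a single learner handles all exponential, polynomial and logarithmic rates.

Some such rate is needed. No learner, even with a clock, identifies the sentence probabilities of every computable stationary ergodic source (Theorem 4). The counterexample uses just two sentences, each of probability one half. Like the counterexample to prediction of Ryabko (1988), it is a countable-state chain built in stages against the learner. The additional difficulty here is that the chain must keep speaking while it is being built.

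## Summary and Conclusions

Every computable distribution can be identified exactly from positive evidence by a computable learner, provided that the evidence arrives in real time. The number of revisions is linear in the length of the speaker's program, and the guesses made along the way converge at the optimal statistical rate. Dependence between sentences is harmless to identification when it decays at a known rate, but ergodicity alone is not enough.

These are results about what is possible in principle. Our algorithms simulate exponentially many programs and coin sequences, their early guesses may fail to halt on some runs, and we have not optimized the constants.

Footnotes

1. The speaker may be faster than the clock. If its advantage is bounded by a known computable function, the learner applies that function to $T_n$. If the advantage is an unknown polynomial, the learner uses $2^{n+T_n}$, which is a valid bound from some $n$ onward. Theorem 1 allows for this.

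Reference List

Angluin, D. (1988). *Identifying languages from stochastic examples* (Rep. No. YALEU/DCS/RR-614). Yale University.

Barmpalias, G., Fang, N., & Stephan, F. (2018). Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566.

Barmpalias, G., & Stephan, F. (2017). Algorithmic learning of probability distributions from random data in the limit. arXiv:1710.11303.

Barron, A. R., & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory, 37,* 1034-1054.

Bārzdiņš, J., & Freivalds, R. (1972). On the prediction of general recursive functions. *Soviet Mathematics Doklady, 13,* 1224-1228.

Bienvenu, L., Figueira, S., Monin, B., & Shen, A. (2018). Algorithmic identification of probabilities is hard. *Journal of Computer and System Sciences, 95,* 98-108.

Bienvenu, L., Monin, B., & Shen, A. (2014). Algorithmic identification of probabilities is hard. In *Algorithmic Learning Theory* (LNCS 8776). Springer.

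Blum, L., & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control, 28,* 125-155.

Bradley, R. C. (2005). Basic properties of strong mixing conditions: A survey and some open questions. *Probability Surveys, 2,* 107-144.

Charikar, M., Kleinberg, J., & Pabbaraju, C. (2026). Language identification with succinct machine-independent traces. arXiv:2607.12443.

Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* New York: Springer.

Freivalds, R., Bārzdiņš, J., & Podnieks, K. (1991). Inductive inference of recursive functions: Complexity bounds. In *Baltic Computer Science* (LNCS 502, pp. 111-155). Springer.

Gold, E. M. (1967). Language identification in the limit. *Information and Control, 10,* 447-474.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58,* 13-30.

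Hsu, A. S., Chater, N., & Vitányi, P. M. B. (2011). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. *Cognition, 120,* 380-390. (arXiv preprint, June 2010.)

Papazov, H., & Flammarion, N. (2025). Learning algorithms in the limit. arXiv:2506.15543.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. *Problems of Information Transmission, 24,* 87-96.

Vitányi, P. M. B., & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics, 13,* 768-774.

# Appendix: Proof of the Real-Time Identification Theorem and related results

Sentences are coded as natural numbers, logarithms are to base 2, and $\|f\|=\sum_x|f(x)|$. A learning algorithm is deterministic and returns a guess after each observation. A *revision* is a change of guess. The algorithm *identifies* a distribution if it makes finitely many revisions and its last guess is a program for that distribution.

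A *sampler* is a multitape Turing machine with a fair coin and a fixed input, which may halt and output a sentence. Fix an effective list $S_1,S_2,\ldots$ of samplers. In the *standard list*, which contains them all, an index consists of a self-delimiting machine code followed by the input. Thus a fixed machine with a $k$-bit input has an index $i$ with $\log i\le k+O(1)$.

Let $q_r^t(x)$ be the probability that $S_r$ outputs $x$ within $t$ steps. Then $q_r^t$ is a finite rational table, computable from $r$ and $t$. It increases with $t$ to a semiprobability mass function $q_r$, that is, a nonnegative function with $\|q_r\|\le1$. The sampler is *proper* if $\|q_r\|=1$. In that case $q_r$ is computable, by waiting until $\|q_r^t\|$ is close to 1. The following standard construction gives the converse.

LEMMA 1 *From a program for nonnegative finite rational tables $0=m^0\le m^1\le\cdots$ with summable limit $m$, one can compute a sampler whose distribution $g$ satisfies $g\le m$ and $\|g\|=\min(1,\|m\|)$. For every probability mass function $p$, we then have $\|g-p\|\le2\|m-p\|$.*

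PROOF. For $t=1,2,\ldots$ lay intervals end to end along $[0,\infty)$, one of length $m^t(x)-m^{t-1}(x)$ and label $x$ for each positive increment. Generate the digits of a uniform point of $[0,1]$, and output $x$ once the point is seen to lie inside an interval labelled $x$. This gives the first claim. The second follows from $\|g-m\|=\max(0,\|m\|-1)\le\|m-p\|$. ●

DEFINITION 1 *Let $X_1,X_2,\ldots$ be the outputs, and $\tau_1,\tau_2,\ldots$ the running times, of independent runs of a proper sampler. A clock is a sequence of natural numbers $T_1,T_2,\ldots$. It is admissible from $n_0$ if $T_n\ge\max(\tau_1,\ldots,\tau_n)$ for all $n\ge n_0$, and admissible if it is admissible from 1. The learner's $n$th observation is $(X_n,T_n)$. Its $n$th guess is a sampler, whose distribution we write $g_n$.*

THEOREM 1 (REAL-TIME IDENTIFICATION THEOREM) *For every effective list of samplers there is a learning algorithm with the following property. Let the data come from any proper $S_i$, and put $p=q_i$. There is a random variable $B$, determined by the runs of $S_i$, with*
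$$P\big(B>2\max\{\log i,\ \log(6/\delta)\}\big)\le\delta\qquad(0<\delta<1).$$
*Suppose $B<\infty$ and the clock is admissible from $n_0$. Let $\Lambda$ be the least power of 2 that is at least $\max(B,n_0)$. Then:*

*(a) the algorithm makes fewer than $7\Lambda$ revisions;*

*(b) $\|g_n-p\|\le432\sqrt{\Lambda/n}$ for every $n$;*

*(c) $g_n=p$ for every $n\ge72^2\Lambda/\Delta^2$, where $\Delta=\min\{\|q_r-p\|:r\le2^\Lambda,\ q_r\ne p\}$, or $\Delta=2$ if there is no such $r$.*

*In particular, with the standard list, one algorithm almost surely identifies every computable probability mass function, whichever sampler generates it and whichever eventually admissible clock is used.*

PROOF. *The tests.* A *level* is a number $\ell\in\{1,2,4,\ldots\}$. For each level $\ell$ and each $j\ge1$, test $(\ell,j)$ uses the first
$$N=N(\ell,j)=36\,\ell\,4^j$$
observations and concerns the candidates $r\le2^\ell$.

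Let $t(r,j)$ be the least $t$ with $\|q_r^t\|\ge1-2^{-j}$, or $\infty$ if there is none. When it is finite, put $f_{r,j}=q_r^{t(r,j)}$. This table does not depend on the data or the clock, and
$$\|q_r-f_{r,j}\|\le2^{-j}.\tag{1}$$
Candidates $r$ and $s$ *conflict at* $j$ if both tables exist and $\|f_{r,j}-f_{s,j}\|\ge4\cdot2^{-j}$. In that case let $h(x)$ be the sign of $f_{r,j}(x)-f_{s,j}(x)$. We say that $r$ *loses to* $s$ in the test if they conflict and
$$\frac1N\sum_{n=1}^Nh(X_n)\le\sum_xh(x)\,\frac{f_{r,j}(x)+f_{s,j}(x)}2.\tag{2}$$
Exchanging $r$ and $s$ negates $h$. So of two conflicting candidates, at least one loses to the other.

Candidate $r$ is *on time* if $t(r,j)\le T_N$. It *fails* the test if it is not on time, or if it loses to some $s\le2^\ell$ that is on time. Failure is decidable from the first $N$ observations.

*The algorithm.* Let $C_n(\ell)$ be the set of $r\le2^\ell$ that fail no test $(\ell',j)$ with $\ell'\ge\ell$ and $N(\ell',j)\le n$. This set is computable from the first $n$ observations and shrinks as $n$ grows. It is nonempty when $144\ell>n$, since no test then applies.

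The algorithm keeps a level $\ell$ and a committee $D$, initially $1$ and $\{1,2\}$. After observation $n$ it checks whether $|C_n(\ell)|\le\frac34|D|$. If so, it resets $\ell$ to the least level with $C_n(\ell)\ne\emptyset$, and resets $D$ to that set. Thus, after every step, $C_n(\ell')$ is empty for all levels $\ell'<\ell$, and
$$C_n(\ell)\subseteq D,\qquad|C_n(\ell)|>\tfrac34|D|.\tag{3}$$

Let $m^t(x)$ be the $\lceil|D|/2\rceil$th largest of the numbers $q_r^t(x)$, $r\in D$. These finite tables increase to the corresponding median $m(x)$ of the numbers $q_r(x)$. The guess is the sampler that Lemma 1 makes from them. It depends only on $D$.

*The true sampler survives.* Call a level $\ell\ge\log i$ *bad* if, for some $j$, either

(I) $\tau_n<t(i,j)$ for all $n\le N(\ell,j)$, or

(II) $i$ loses in test $(\ell,j)$ to some $s\le2^\ell$, whether or not $s$ is on time.

Neither event involves the clock. Since $S_i$ is proper, $t(i,j)$ is finite, and by minimality $P(\tau_1<t(i,j))<1-2^{-j}$. The probability that (I) holds for some $j$ is therefore at most
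$$\sum_{j\ge1}\exp(-36\,\ell\,2^j)\le2^{-\ell}.$$

For (II), fix $s$ and put $\gamma=\|q_s-p\|$. Suppose that $i$ and $s$ conflict at $j$, and put $d=\|f_{i,j}-f_{s,j}\|$. By (1), $|d-\gamma|\le2\cdot2^{-j}\le d/2$. Hence $d\ge2\gamma/3$ and $2^j\gamma\ge2$.

With $r=i$, the right side of (2) equals $\sum_xh(x)f_{i,j}(x)-d/2$. By (1), the expectation of $h(X_1)$ is at least $\sum_xh(x)f_{i,j}(x)-d/4$. So $i$ loses only if the sample mean falls at least $d/4$ below its expectation. For $N$ independent variables in $[-1,1]$, a shortfall of at least $u$ has probability at most $\exp(-Nu^2/2)$ (Hoeffding, 1963). The probability of a loss is thus at most
$$\exp(-Nd^2/32)\le\exp(-N\gamma^2/72)=\exp\big(-\ell(2^j\gamma)^2/2\big).$$
As $j$ runs through the values at which $i$ and $s$ conflict, the numbers $2^j\gamma$ are at least $2,4,8,\ldots$. So $i$ ever loses to $s$ at level $\ell$ with probability at most $\sum_{u\ge0}\exp(-2\ell4^u)\le2e^{-2\ell}$. Summing over $s\le2^\ell$ gives at most $2\cdot2^{-\ell}$.

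Thus level $\ell$ is bad with probability at most $3\cdot2^{-\ell}$. Let $B$ be the least level $\ell\ge\log i$ such that no level from $\ell$ upward is bad, or $\infty$ if there is none. For every level $\ell\ge\log i$,
$$P(B>\ell)\le6\cdot2^{-\ell}.\tag{4}$$
Every interval $[y,2y]$ with $y\ge1$ contains a level, so (4) gives the stated bound on $B$.

Now let $B<\infty$ and let the clock be admissible from $n_0$. Every test at a level at least $\Lambda$ has $N\ge n_0$, and its level is not bad. So in each such test $i$ is on time and loses to nobody. Hence $i\in C_n(\Lambda)$ for all $n$, and the algorithm's level never exceeds $\Lambda$.

*Revisions.* The level never decreases. At level $\ell$ the first committee has at most $2^\ell$ members, and each later one has at most three quarters as many as its predecessor. So there are at most $1+\ell/\log(4/3)\le3.5\,\ell$ committees at this level. The levels up to $\Lambda$ sum to less than $2\Lambda$, which proves (a).

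*Accuracy.* Let $C=C_n(\ell)$, where $\ell$ is the level after step $n$. We claim that
$$\|q_r-p\|<72\sqrt{\Lambda/n}\qquad(r\in C).\tag{5}$$
If $n<144\Lambda$, the right side exceeds 2 and there is nothing to prove. Otherwise take the largest $j$ with $N(\Lambda,j)\le n$, so that $2^{-j}<12\sqrt{\Lambda/n}$. Since $\ell\le\Lambda$, both $r$ and $i$ pass test $(\Lambda,j)$. Both are on time and neither loses to the other, so they do not conflict. By (1), $\|q_r-p\|<6\cdot2^{-j}$, which gives (5).

Since $m(x)$ is a median, for each $x$ at least $|D|/2$ members of $D$ satisfy
$$|q_r(x)-p(x)|\ge|m(x)-p(x)|.$$
By (3), at least $|C|-|D|/2>|C|/3$ of them belong to $C$. Summing over $x$ gives $\|m-p\|\le\frac3{|C|}\sum_{r\in C}\|q_r-p\|$. By Lemma 1,
$$\|g_n-p\|\le6\max_{r\in C}\|q_r-p\|.\tag{6}$$
Together with (5), this proves (b). If $n\ge72^2\Lambda/\Delta^2$, then (5) forces $q_r=p$ for all $r\in C$, and (6) proves (c). Finally, $B$ is almost surely finite, so (a) and (c) give identification. ●

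COROLLARY 1 (IDENTIFICATION WITHOUT A CLOCK) *Let $q_1,q_2,\ldots$ be semiprobability mass functions such that one algorithm computes $q_r(x)$ to any requested accuracy. There is a learner that sees only the sentences and has the following property. On an i.i.d. sample from any $p=q_i$ of total mass 1, conclusions (a), (b) and (c) hold almost surely, with a random $\Lambda$ such that*
$$P\big(\Lambda>2\max\{\log i,\ \log(8/\delta)\}\big)\le\delta\qquad(0<\delta<1).$$

PROOF. Lemma 1 gives an effective list of samplers for the $q_r$. Compute a time $u(x,n)$ such that
$$q_r(x)-q_r^{u(x,n)}(x)\le2^{-x-1}4^{-n}\qquad(r\le2^n).$$
Run the algorithm of Theorem 1 with $T_n=\max_{s\le n}u(X_s,n)$.

We may regard the data as produced by $S_i$. If $n\ge\log i$, summing over $x$ gives $P(\tau_s>u(X_s,n))\le4^{-n}$. So $T_n$ is too small with probability at most $n4^{-n}\le2^{-n}$. For a level $\ell\ge\log i$, the clock therefore fails to be admissible from $\ell$ with probability at most $2\cdot2^{-\ell}$. Taking $n_0$ least and using (4), we get $P(\Lambda>\ell)\le8\cdot2^{-\ell}$. ●

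A c.e. set of programs for probability mass functions gives such a list directly. For a co-c.e. set, turn the lower approximations produced by program $r$ into a sampler, and cut off its runs at step $t$ if $r$ enters the complement at step $t$. To approximate the resulting $q_r$, wait until either the cutoff occurs or the mass is close to 1.

The corollary covers strictly more. For a c.e. or co-c.e. set, the same wait, applied to the first $j$ programs, computes a number $M(j)$ such that each member gives mass at most $4^{-j}$ to $\{x>M(j)\}$ for all large $j$. No such $M$ exists for the probability mass functions in the list $x\mapsto q_r^x(x)$ formed from the standard list. Indeed, for any computable $M$, that list includes the distribution of a sampler which draws $j\ge1$ with probability $2^{-j}$ and outputs, in binary, a number exceeding both $M(j)$ and its own running time.

*Lower bounds*

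Below, $Z,Z_1,Z_2,\ldots$ are independent, with $P(Z=z)=2^{-z}$ for $z\ge1$. A deterministic procedure *announces* $z$ if it enters a special state at step $z$. By idling first, it can make an announced number as large as it wishes.

A machine can check whether $z$ is announced by running the procedure for $z$ steps. If the procedure is built into the machine's finite control and has its own tapes, this takes $O(z)$ steps with an absolute constant, including the time to clear those tapes. We can therefore fix $H(y)=cy^2$, with an integer $c$ large enough for the time bounds below, before any learner is given.

THEOREM 2 (OPTIMALITY) *Use the standard list, and let $A$ be a learning algorithm.*

*(a) Suppose that $A$ almost surely identifies the distribution of every proper sampler from every admissible clock. For every $k\ge1$, some proper sampler with $\log i\le k+O(1)$, with an admissible clock, forces at least $k/2-1$ revisions in expectation. The constant depends only on $A$.*

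*(b) If $k$ is a power of 2 and $k\le n\le2^k$, some proper sampler with $\log i=O(k)$, with an admissible clock, gives $E\|g_n-p\|\ge\frac1{16}\sqrt{k/n}$.*

*(c) For every computable $F\ge1$ and all large $k$, some proper sampler with $\log i\le k$, with an admissible clock, gives $P(g_{F(k)}\ne p)\ge7/8$.*

PROOF. (a) Put $\varepsilon=1/(2k)$. We define sample sizes $n(u)$ for binary strings $u$ of length at most $k$, and positions $z(u)$ for those of length less than $k$. Both increase along extensions.

Let $f_u(z)=u_{s+1}$ if $z=z(u_1\ldots u_s)$ for some $s<|u|$, and let $f_u(z)=0$ otherwise. Let $P_u$ be the law of the observations
$$X_n=2Z_n+f_u(Z_n),\qquad T_n=H(k+Z_1+\cdots+Z_n).$$
A sampler that stores $f_u$ in its finite control produces these sentences, and the clock is admissible for it. So $A$ succeeds almost surely under $P_u$.

On input $v\in\{0,1\}^k$, our procedure measures $k$ and then works through the prefixes of $v$, starting with $n(\emptyset)=1$. At a prefix $u$ of length less than $k$, it announces a number $z(u)$ with $n(u)2^{1-z(u)}\le\varepsilon$. It then searches for $n'>n(u)$ such that
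$$\sum_{b=0,1}P_{ub}\big(A\text{ revises at a time in }(n(u),n']\big)>1-2\varepsilon.\tag{7}$$
It sets $n(u0)=n(u1)=n'$, and only then uses the next bit of $v$. Thus $z(u)$ and $n'$ depend only on $k$ and $u$.

The search ends. To see this, couple $P_{u0}$ and $P_{u1}$ by using the same $Z_n$. With probability at least $1-\varepsilon$ the first $n(u)$ observations agree, and so do the guesses at time $n(u)$. The two target distributions differ, so on this event at least one of the two runs almost surely has a later revision. Hence (7) holds for large $n'$. Its left side is a computable real, so such an $n'$ can be found.

Consider the sampler that, on input $v$, draws $Z$, runs the procedure for $Z$ steps to find $f_v(Z)$, and outputs $2Z+f_v(Z)$. It takes at most $H(k+Z)$ steps, has $\log i\le k+O(1)$, and realizes $P_v$.

If $ub$ is a proper prefix of $v$, the first $n(ub)$ observations under $P_v$ and $P_{ub}$ agree unless one of the corresponding $Z_n$ is at least $z(ub)$. This has probability at most $\varepsilon$. Now choose $v$ uniformly. By (7), each of the $k$ disjoint windows $(n(u),n(ub)]$ along $v$ contains a revision with probability at least $1/2-2\varepsilon$. The expected number of revisions, averaged over $v$, is therefore at least $k/2-1$. Some $v$ attains this.

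(b) This is the usual hypercube argument (see Devroye & Lugosi, 2001). Choose a power of one half, $\eta$, between $\frac18\sqrt{k/n}$ and $\frac14\sqrt{k/n}$. For $v\in\{0,1\}^k$ let
$$p_v(2s+b)=\frac{1+(-1)^{b+v_s}\eta}{2k}\qquad(1\le s\le k,\ b=0,1).$$
These distributions have $O(k)$-bit samplers with bounded running times. So one constant clock is admissible for all of them.

Suppose $v$ and $v'$ differ only at $s$. The Kullback–Leibler divergence between their $n$-sentence samples is
$$\frac{n\eta}k\ln\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}k\le\frac3{16}.$$
By Pinsker's inequality, the samples can be coupled to agree with probability at least $1/2$. On $\{2s,2s+1\}$, the errors of any one guess against $p_v$ and $p_{v'}$ sum to at least $2\eta/k$. So the two expected errors on this pair sum to at least $\eta/k$. Averaging over $v$ and summing over $s$ gives an expected error of at least $\eta/2$.

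(c) Compare the sampler that always outputs 0 with one that outputs 1 with probability $2^{-F(k)-2}$ and 0 otherwise. Both have descriptions of at most $\log k+O(1)$ bits, and they share an admissible constant clock. Their first $F(k)$ observations agree with probability at least $7/8$. The guess made on those observations is wrong for one of them. ●

*Dependent sentences*

A *source* is a Turing machine with a fair coin that almost surely writes an infinite sequence of sentences $X_1,X_2,\ldots$. Let $\sigma_n$ be the step at which $X_n$ is completed. A clock is now admissible from $n_0$ if $T_n\ge\sigma_n$ for all $n\ge n_0$.

A *block* is a nonempty finite sequence of sentences. Let $W_j$ be the finite set of blocks whose length and entries are at most $j$. Let $\phi_n(w)$ be the number of occurrences of $w$ in $X_1\ldots X_n$, divided by $n$.

DEFINITION 2 *Let $N$ be an increasing function on the positive integers, and $\mu$ a real function on blocks. A source settles on $\mu$ at rate $N$ if, for all sufficiently large $j$,*
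$$P\Big(\max_{w\in W_j}|\phi_{N(j)}(w)-\mu(w)|>2^{-j}\Big)\le4^{-j}.\tag{8}$$

THEOREM 3 (IDENTIFICATION OF DEPENDENT SOURCES) *For every computable increasing $N$ there is a learning algorithm with the following property. If a source settles on $\mu$ at rate $N$, then almost surely, for every eventually admissible clock, the algorithm converges to a program that computes $\mu$.*

PROOF. For a machine $e$ and $j\ge2$, let $t(e,j)$ be the least $t$ such that $e$ writes $N(j)$ sentences within $t$ steps with probability at least $2^{-j}$. When this is finite, call the coin strings of length $t(e,j)$ on which it does so *fast*. Let $a(e,j,w)$ be the lower median of $\phi_{N(j)}(w)$ over the fast strings.

A pair $(e,c)$ with $c\ge2$ *passes round* $j\ge c$ if

(i) $t(e,j)\le T_{N(j)}$;

(ii) $a(e,j,w)$ is within $2^{1-j}$ of the observed $\phi_{N(j)}(w)$, for all $w\in W_j$;

(iii) $|a(e,j,w)-a(e,j',w)|\le2^{1-j'}$ whenever $c\le j'\le j$ and $w\in W_{j'}$.

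Rounds are checked in order, and a pair is dropped at its first failure. Each check is then decidable. After $n$ observations the algorithm selects the first pair, in a fixed enumeration, that has passed all its rounds with $N(j)\le n$. Such a pair exists, since a pair with large $c$ has had no rounds. The guess is the program which, asked for $\mu(w)$ to accuracy $\varepsilon$, returns $a(e,j,w)$ for the least $j\ge c$ with $w\in W_j$ and $2^{1-j}\le\varepsilon$.

Let $e$ be the true source. Then every $t(e,j)$ is finite. The fast strings have total probability at least $2^{-j}$. For large $j$, (8) shows that fewer than half of them give a frequency further than $2^{-j}$ from $\mu$. Hence
$$|a(e,j,w)-\mu(w)|\le2^{-j}\qquad(w\in W_j).\tag{9}$$
By minimality, $P(\sigma_{N(j)}<t(e,j))<2^{-j}$. Apply the Borel–Cantelli lemma to this bound and to (8). Almost surely, for all large $j$, we have $t(e,j)\le\sigma_{N(j)}$, and the observed frequencies on $W_j$ are within $2^{-j}$ of $\mu$. On this event, for any eventually admissible clock, (9) shows that $(e,c)$ passes every round if $c$ is large enough.

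The algorithm therefore converges to the first pair $(e',c')$ that never fails. By (ii), $a(e',j,w)\to\mu(w)$ for each $w$. Letting $j\to\infty$ in (iii) gives $|a(e',j',w)-\mu(w)|\le2^{1-j'}$ for all $j'\ge c'$ and $w\in W_{j'}$. So the final program computes $\mu$. ●

For a stationary source, the *mixing coefficient* $\alpha(m)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $s$, all events $E$ determined by $X_1,\ldots,X_s$, and all events $F$ determined by $X_{s+m},X_{s+m+1},\ldots$.

COROLLARY 2 *Let $\rho(m)$ be a computable sequence of rationals decreasing to 0. One algorithm almost surely identifies, from any eventually admissible clock, the law of every stationary source with $\alpha(m)=O(\rho(m))$.*

PROOF. Let $\mu(w)$ be the probability that the sequence begins with $w$, and suppose $\alpha\le C\rho$. For $w\in W_j$, the bias of $\phi_n(w)$ is at most $j/n$. The indicators of occurrences of $w$ at distance $m\ge j$ have covariance at most $\alpha(m-j+1)$. Hence
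$$E\big(\phi_n(w)-\mu(w)\big)^2\le\frac{j^2}{n^2}+\frac{2j+2C\sum_{m\le n}\rho(m)}n.$$
The right side tends to 0 as $n\to\infty$. Compute an increasing $N$ such that, with $C=j$ and $n=N(j)$, it is at most $16^{-j}/|W_j|$. This $N$ does not depend on the source. Markov's inequality and a union bound give (8) for all $j\ge C$. ●

THEOREM 4 (ERGODICITY IS NOT ENOUGH) *No learning algorithm has the following property: for every stationary ergodic source on $\{0,1\}$ and every admissible clock, almost surely $g_n$ is the distribution of $X_1$ for all large $n$. This remains true if only sources with $\alpha(m)\to0$ are considered.*

By Lemma 1, a program for the law of a source yields a sampler for $X_1$. So the theorem also rules out identifying the law.

PROOF. Suppose that $A$ has the property. We will give a procedure that announces numbers $2\le z_1<z_2<\cdots$. Put $z_0=0$. We first describe the sources $M_s$, for $s=0,1,\ldots,\infty$, that these numbers define. For finite $s$, only $z_1,\ldots,z_s$ are used.

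*The sources.* To write a *phrase*, $M_s$ draws a fresh $Z$. If $Z=z_r$ for some $r$ with $1\le r\le s$, it writes $2^{z_r-r}$ zeros followed by a one. Otherwise it writes just a one. The length $L$ of a phrase has mean
$$m_s=1+\sum_{1\le r\le s}2^{-z_r}2^{z_r-r}=2-2^{-s}.$$

The source begins by drawing $R\ge0$ with $P(R=r)=2^{-r-1}$, repeating the draw until $R\le s$. The accepted value equals $r$ with probability $2^{-r}/m_s$. If $R=0$, the source writes a one. Otherwise it writes a number of zeros chosen uniformly from $1,\ldots,2^{z_R-R}$, followed by a one. After this opening it writes independent phrases forever.

The opening has length 1 with probability $1/m_s$. It has length $d\ge2$ with probability
$$\frac1{m_s}\sum_{\substack{1\le r\le s\\ d-1\le2^{z_r-r}}}2^{-z_r}=\frac{P(L\ge d)}{m_s}.$$
Consider the number of symbols from the current position up to and including the next one. This is a Markov chain, which moves from $d>1$ to $d-1$, and from 1 to a fresh copy of $L$. We have just shown that it starts in its stationary distribution $P(L\ge d)/m_s$. It is irreducible, and it is aperiodic because $z_1\ge2$ implies $P(L=1)>0$.

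A stationary, irreducible, aperiodic chain on a countable set is ergodic and has $\alpha(m)\to0$ (Bradley, 2005, Theorem 3.2). The output of $M_s$ is the indicator of state 1, so it has these properties too. Moreover $P(X_1=1)=1/m_s$. This exceeds $1/2$ for finite $s$, and equals $1/2$ for $s=\infty$.

*The clocks.* For finite $s$, the machine stores $z_1,\ldots,z_s$ in its finite control. The machine $M_\infty$ runs the procedure for $z_R$ steps before its opening, and for $Z$ steps before each phrase. Both count off zeros with a binary counter.

If the first draw of $R$ is accepted, let $T_n=H(y_n)$, where $y_n$ is $n+z_R$ plus the sum of the values of $Z$ drawn before $X_n$ is written. Preparing the opening and the phrases takes $O(y_n)$ steps in total, and each symbol takes $O(y_n)$ further steps, with absolute constants. So $T_n\ge\sigma_n$. If the first draw is rejected, let $T_n=\sigma_n$. In both cases the clock is admissible.

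*The procedure.* At stage $s\ge0$, the numbers $z_1,\ldots,z_s$ are known, and so $M_s$ is defined. The procedure searches for $n_s>s$ such that, when $A$ listens to $M_s$,
$$P\big(\text{the first draw of }R\text{ is accepted and }g_{n_s}(1)>\tfrac12\big)>1-2^{-s}.\tag{10}$$
The first draw is accepted with probability $1-2^{-s-1}$, and almost surely $g_n(1)=1/m_s>1/2$ for all large $n$. So (10) holds for all large $n_s$. Its left side can be computably approximated from below, uniformly in $n_s$ and $z_1,\ldots,z_s$. A dovetailed search therefore ends. The procedure then announces a number $z_{s+1}\ge2$ with $n_s2^{1-z_{s+1}}\le2^{-s}$. Every stage ends, so $M_\infty$ is a source.

*The contradiction.* Couple $M_s$ and $M_\infty$ by using the same first draw of $R$, the same choice of opening when that draw is accepted, and the same $Z_1,Z_2,\ldots$. Suppose that $R\le s$ and that $Z_1,\ldots,Z_{n_s}$ are all less than $z_{s+1}$. Then the first $n_s$ sentences and clock readings agree. The condition on the $Z_n$ fails with probability at most $2^{-s}$. By (10), when $A$ listens to $M_\infty$,
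$$P\big(g_{n_s}(1)>\tfrac12\big)>1-2^{1-s}.$$
By the Borel–Cantelli lemma, almost surely $g_{n_s}(1)>1/2$ for all large $s$. But $M_\infty$ has $P(X_1=1)=1/2$. So $A$ is almost surely wrong infinitely often, contrary to assumption. ●
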